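# Pruning Decisions for Self-interested Experts: Tight Bounds on Compensation with Many Independent Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert who cares about the decision her forecast triggers generally needs compensation if she is to participate and report truthfully. Boutilier characterized the required payments, and asked how far a decision maker can reduce them by committing to use only some of its decisions. We answer this question when the decision maker's utility is an average over $k$ items, the expert's beliefs about the items are i.i.d. from a known prior, and loss is measured in expectation. The expert's stake in the decision need not be additive, symmetric or smooth.

For known stakes in $[0,1]$ that depend only on the decision, consider deterministic policies with loss at most $\sigma$, where $\sigma>0$ is below the loss from ignoring the expert. We show that the worst-case compensation needed for strong participation is $\exp(-k\Lambda(\sigma)+o(k))$, and we give a formula for the exponent $\Lambda(\sigma)\ge 2\sigma^2$. Commitment to lotteries removes the need for compensation. Given any $r$ features of the decision, some policy with loss at most $\sqrt{2r\ln 2/k}$ keeps every proper scoring rule proper for every stake that is affine in those features. An example shows that this order is optimal for all $r\le k$, even if a quarter of the stake's range is paid in compensation and only weak participation is required.

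## 1 Introduction

The people best placed to forecast are often affected by what is done with their forecasts. An engineer who estimates which projects will succeed also has views about which should be funded. A proper scoring rule rewards her accuracy, but she may give up some of that reward to obtain a decision she likes.

Boutilier [3] showed how a *decision maker (DM)* who knows the expert's stake can restore truthfulness with a *compensation rule*. He also identified the cheapest rule that ensures *strong participation*. It pays the expert the difference between her favorite decision and the one taken, which can be comparable to her entire stake. This rule is minimal for a fixed policy, so any saving must come from changing the policy. His concluding section, crediting Tuomas Sandholm, suggests that discarding some decisions might greatly reduce the incentive problem at little cost to DM, and leaves the tradeoff open. We call this *pruning*.

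Related work on elicitation considers outcomes that depend on the decision [18], experts who can influence the outcome [19], budgets for recommenders with competing incentives [21], and screening for a private stake [5]. Restricting a biased agent's options is the subject of delegation, e.g., [8, 13]. The closest economic work concerns linked decisions. Jackson and Sonnenschein [12] show that quotas overcome incentive constraints across many independent problems, and Ball and Kattwinkel [2] bound the error for finitely many problems. These results allow private preferences, but take the agent's utility to be a sum over the problems. Our stakes have known structure, but may depend on the combination of choices in an arbitrary way. The idea of making an expert with transparent motives indifferent among her messages is due to Chakraborty and Harbaugh [4] (see also [15]), who use it to construct informative cheap-talk equilibria. We know of no earlier bounds on the tradeoff between pruning and compensation.

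We study a DM who makes $k$ choices, each informed by an independent forecast from a known prior. Without pruning, compensation can remain at half the range of the stake however large $k$ is. We prove three results.

First, for known stakes that depend only on the decision, pruning makes compensation exponentially small in $k$ at any fixed expected loss. We determine the exact worst-case exponent for deterministic policies under strong participation (Thm. 5).

Second, if DM keeps a set of lotteries, no compensation is needed. Stakes of rank $r$ can be neutralized exactly at expected loss $O(\sqrt{r/k})$, whatever their size (Thm. 11). For binary guessing with uniformly distributed forecasts, the price is at most $1.39r$ additional wrong guesses in expectation, for every $k$.

Third, we give examples showing that these orders cannot be improved (Thm. 15). In one of them, the worst-case subsidy needed for strong participation of $N\le k$ experts falls from linear in $N$ to zero as the permitted loss rises between two constant multiples of $\sqrt{N/k}$ (Cor. 16).

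Our tools come from elsewhere. Combining the pigeonhole principle with concentration of measure is a method of Milman's (see [10]). The exponent is built from the *identification rate* of Ahlswede, Yang and Zhang [1] and Ingber and Weissman [11]. Lemmas 6 and 7 adapt the two halves of their coding theorem to expected distances, using Marton's coupling [16] and type covering. The lottery construction combines the Yao–Yao partition [22, 14] with the concentration method of Maurey and Talagrand [17, 20].

Sec. 2 reviews compensation rules. Sec. 3 sets up the model and treats deterministic policies. Sec. 4 treats stochastic policies and proves lower bounds for finite $k$. Sec. 5 applies the results to markets, and Sec. 6 lists open questions.

## 2 Background: Compensation Rules

We recall what we need from [3, Sec. 3]. There are finitely many decisions and outcomes. DM commits to a *policy* $\pi$, a measurable map from reported forecasts to lotteries over decisions. It is *deterministic* if every such lottery is a single decision. The decision does not affect the outcome.

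The expert's *stake* $b(d,x)$ is her inherent utility for decision $d$ under outcome $x$. A *compensation rule* pays her $C(\hat p,x)$ for report $\hat p$. We extend both functions to lotteries and beliefs by taking expectations. The rule is *proper* if, for every belief $p$, the truthful report maximizes her net score $C(\hat p,p)+b(\pi(\hat p),p)$. In that case
$$G(p)=C(p,p)+b(\pi(p),p)$$
is a maximum of linear functions of $p$, and so is convex.

*Weak participation* requires $C(p,p)\ge0$ for all $p$. *Strong participation* requires $G(p)\ge b(y,p)$ for all $p$ and all $y$ in the range of $\pi$. The expert then gains nothing by abstaining, whichever member of that range she expects DM to use by default. These notions are defined in [3] for deterministic policies. For stochastic ones we treat each lottery as a decision.

**Observation 1** [3]. *The least expected payment at belief $p$ of a proper rule satisfying strong participation is*
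$$\sup_{y\in\operatorname{range}(\pi)}b(y,p)-b(\pi(p),p).$$

## 3 Pruning for Self-interested Experts

The payment in Obs. 1 is small if the expert is nearly indifferent among the decisions DM keeps. DM must therefore find such a set that still contains a good response to most forecasts.

### 3.1 Model Formulation

A *base problem* consists of a finite outcome set $X$, a set $D$ of $n$ choices, a utility $u:D\times X\to[0,1]$, and a prior $\mu$ over beliefs $p\in\Delta(X)$. The *regret* of choice $d$ is
$$\rho(d,p)=\max_{d'}u(d',p)-u(d,p)\in[0,1].$$
Ignoring the expert costs DM $\sigma_0=\min_d\mathbb E_\mu\,\rho(d,p)$.

DM faces $k$ copies of the base problem, called *items*. A decision is a vector $\mathbf d\in D^k$, an outcome is a vector $\mathbf x\in X^k$, and DM's utility is the average over items. The expert's belief is $\mathbf p=p_1\otimes\cdots\otimes p_k$, where the $p_i$ are drawn independently from $\mu$. Put $\rho(\mathbf d,\mathbf p)=\frac1k\sum_i\rho(d_i,p_i)$. The *loss* of a policy is
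$$L(\pi)=\mathbb E\,\rho(\pi(\mathbf p),\mathbf p).$$
The prior enters only through such averages. Propriety and participation are required at every belief in $\Delta(X^k)$.

For a nonempty set $A$ of decisions, or a polytope $A$ of lotteries, the *max rule on $A$* takes DM's best element of $A$ given the report. We write $\rho(A,\mathbf p)$ for its regret and $L(A)$ for its loss. No procedure that selects from $A$, even at random, has smaller loss.

We use two running examples. In both, a firm guesses which of $k$ projects will succeed, so $X=D=\{0,1\}$ and $u(d,x)=\mathbf 1[d=x]$.

- In the *informed example*, the outcomes are fair coins and the expert knows them.
- In the *uniform example*, her probability of success for each project is uniform on $[0,1]$.

Unless stated otherwise, a stake is an arbitrary function $b:D^k\times X^k\to[0,1]$ known to DM. It is *outcome-independent* if it depends only on $\mathbf d$, as when the expert cares about the portfolio she will work on. We allow $N$ experts who share the belief $\mathbf p$ and have stakes $b^1,\dots,b^N$. By Obs. 1, the least expected compensation per expert under strong participation is the *cost*
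$$\Gamma(\pi)=\frac1N\sum_{j=1}^N\mathbb E\Big[\sup_{y\in\operatorname{range}(\pi)}b^j(y,\mathbf p)-b^j(\pi(\mathbf p),\mathbf p)\Big].$$
For instance, let $k$ be odd and let the stake be the majority bit of $\mathbf d$. The unpruned max rule then has cost $1/2$ in both examples.

**Definition 2.** A collection of stakes has *rank at most $r$* if there are *features* $\beta_1,\dots,\beta_r:D^k\to\mathbb R$ such that each stake can be written as
$$b(\mathbf d,\mathbf x)=\varphi_0(\mathbf x)+\sum_{l=1}^r\beta_l(\mathbf d)\varphi_l(\mathbf x).\tag{1}$$
The functions $\varphi_l$ may differ from stake to stake.

Any $N$ outcome-independent stakes have rank at most $N$.

Some assumption on beliefs is necessary, as the following shows.

**Observation 3.** *Modify the informed example so that $\mathbf x$ is all zeros or all ones, with equal probability. Let the stake be the fraction of ones in $\mathbf d$. Then $L(\pi)+\Gamma(\pi)\ge1/2$ for every policy and every $k$.*

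*Proof.* Let $a_0$ and $a_1$ be the expected fractions of ones chosen in the two cases. Then $L=(a_0+1-a_1)/2$ and $\Gamma\ge(a_1-a_0)/2$. ∎

### 3.2 The Compensation Exponent

Let $c_k(\sigma,N)$ be the supremum, over $N$ outcome-independent stakes, of the infimum of $\Gamma(\pi)$ over deterministic policies with $L(\pi)\le\sigma$. We express its rate of decay in terms of the base problem. Logarithms are natural, and $H$ and $I$ denote entropy and mutual information.

For $q\in\Delta(D)$, let $T(q)$ be the minimum of $\mathbb E\,\rho(Z,p)$ over couplings of $Z\sim q$ and $p\sim\mu$. This is DM's loss on one item if its choices must have frequencies $q$. A choice with law $q$ can be turned into one with law $q'$ by altering it with probability $\|q-q'\|_{TV}$. Hence
$$|T(q)-T(q')|\le\|q-q'\|_{TV}.\tag{2}$$
For finite random variables $Z\in D$ and $W$, let $q_w$ be the law of $Z$ given $W=w$, and put $T(Z\mid W)=\mathbb E\,T(q_W)$.

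**Definition 4.** For $0<\sigma<\sigma_0$ and $Q\in\Delta(D)$, let
$$R_Q(\sigma)=\inf\{I(Z;W):Z\sim Q,\ T(Z\mid W)\ge\sigma\}.$$
The *compensation exponent* is $\Lambda(\sigma)=\sup_QR_Q(\sigma)$.

For finitely supported $\mu$, the quantity $R_Q$ is the identification rate of [1, 11]. The supremum over $Q$ appears because DM may keep decisions with any frequencies it likes.

Since $W=Z$ is feasible, $\Lambda(\sigma)\le\ln n$. Choosing between two variables $W$ by an independent coin, and revealing the coin, averages both $I$ and $T$. Thus each $R_Q$ is convex, so $\Lambda$ is convex and therefore continuous on $(0,\sigma_0)$.

Fix a measurable optimal choice $d^*(p)$, and let $Q^*$ be its law. Then $T(Q^*)=0$. For $Z\sim Q^*$, Eq. 2 and the inequalities of Pinsker and Jensen give $T(Z\mid W)\le\sqrt{I(Z;W)/2}$. It follows that
$$\Lambda(\sigma)\ge2\sigma^2.\tag{3}$$

**Theorem 5.** *Fix a base problem, $N\ge1$ and $0<\sigma<\sigma_0$. Then $c_k(\sigma,N)\le2e^{-k\Lambda(\sigma)/N}$ for every $k$, and this bound is achieved by the max rule on a subset of $D^k$. Moreover,*
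$$\lim_{k\to\infty}-\frac1k\ln c_k(\sigma,N)=\frac{\Lambda(\sigma)}N.$$

Grouping decisions by their value to the experts partitions $D^k$. The next two lemmas show that about $e^{k\Lambda(\sigma)}$ classes are needed to make every class bad for DM.

**Lemma 6.** *Let $0<\sigma<\sigma_0$. Any partition of $D^k$ into $M<e^{k\Lambda(\sigma)}$ classes has a class $A$ with $L(A)<\sigma$.*

*Proof.* Choose $Q$ with $kR_Q(\sigma)>\ln M$. Draw $\mathbf Z\sim Q^k$ and let $K$ be its class. Let $J$ be an independent uniform index, and put $W=(J,K,Z_{<J})$. Then $Z_J\sim Q$, and the chain rule gives
$$I(Z_J;W)=\frac1k\sum_i\big[H(Z_i)-H(Z_i\mid K,Z_{<i})\big]=\frac{I(\mathbf Z;K)}k\le\frac{\ln M}k<R_Q(\sigma).$$
So $T(Z_J\mid W)<\sigma$. Hence some class $A$ of positive probability satisfies
$$\frac1k\sum_i\mathbb E\big[T(q_i(\cdot\mid Z_{<i}))\,\big|\,K=A\big]<\sigma,\tag{4}$$
where $q_i(\cdot\mid z_{<i})$ is the law of $Z_i$ given $K=A$ and $Z_{<i}=z_{<i}$.

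Now build a decision one item at a time. Having chosen $d_{<i}$, draw $d_i$ given $p_i$ from an optimal coupling of $q_i(\cdot\mid d_{<i})$ and $\mu$. Since $p_i$ is independent of $d_{<i}$, the law of $d_i$ given $d_{<i}$ is $q_i(\cdot\mid d_{<i})$. Thus $\mathbf d$ has the law of $\mathbf Z$ given $K=A$, and lies in $A$ almost surely. Its expected regret is the left side of Eq. 4. ∎

**Lemma 7.** *Let $0<\sigma<\sigma_0$ and $\varepsilon>0$. For all large $k$, there is a partition of $D^k$ into at most $e^{k(\Lambda(\sigma)+\varepsilon)}$ classes, each with loss at least $\sigma-\varepsilon$.*

*Proof.* In Def. 4 it suffices to let $W$ take values in $\mathcal W=\{1,\dots,n+2\}$. Indeed, with the $q_w$ fixed, preserving $Q$, $H(Z\mid W)$ and $T(Z\mid W)$ imposes $n+2$ linear equations on the probabilities of the values $w$. These have a nonnegative solution with at most $n+2$ nonzero entries.

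Write $I(P)$ and $T(P)$ for $I(Z;W)$ and $T(Z\mid W)$ under a joint law $P\in\Delta(D\times\mathcal W)$. Both are uniformly continuous in $P$, the latter by Eq. 2 and boundedness.

The *type* of a sequence is its empirical distribution. Fix a type $Q$ of vectors in $D^k$. Take a joint law with marginal $Q$, with $I\le\Lambda(\sigma)+\varepsilon/3$ and with $T\ge\sigma$. Round its entries up or down to multiples of $1/k$, preserving the marginal $Q$. For large $k$, uniformly in $Q$, the resulting joint type $P$ satisfies
$$I(P)\le\Lambda(\sigma)+\varepsilon/2,\qquad T(P)\ge\sigma-\varepsilon.$$
For $\mathbf w\in\mathcal W^k$ of type $P_W$, let $A(\mathbf w)$ be the set of $\mathbf d$ such that $(\mathbf d,\mathbf w)$ has type $P$.

We claim that $L(A(\mathbf w))\ge T(P)$. Let $\mathbf d$ be the decision of the max rule on $A(\mathbf w)$, and let $J$ be a uniform index independent of $\mathbf p$. Condition on $w_J=w$. The belief $p_J$ still has law $\mu$. The choice $d_J$ has law $P(\cdot\mid w)$, because every member of $A(\mathbf w)$ has those frequencies on the positions where $w_i=w$. The conditional expected regret is therefore at least $T(P(\cdot\mid w))$. Averaging over $w$ proves the claim.

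It remains to cover $D^k$. On an alphabet of size $a$, the set $\mathcal T_V$ of sequences of type $V$ has size between $(k+1)^{-a}e^{kH(V)}$ and $e^{kH(V)}$ [6, Ch. 11]. So for a fixed $\mathbf d$ of type $Q$, a uniformly random $\mathbf w$ of type $P_W$ has $\mathbf d\in A(\mathbf w)$ with probability
$$\frac{|\mathcal T_P|}{|\mathcal T_Q|\,|\mathcal T_{P_W}|}\ge\alpha:=(k+1)^{-n(n+2)}e^{-kI(P)}.$$
By a union bound over at most $n^k$ decisions, $\lceil(1+k\ln n)/\alpha\rceil$ independent samples cover $\mathcal T_Q$ with positive probability. There are at most $(k+1)^n$ types $Q$. For large $k$ we thus cover $D^k$ with at most $e^{k(\Lambda(\sigma)+\varepsilon)}$ sets. Make them disjoint and discard the empty ones, which can only increase their losses. ∎

*Proof of Thm. 5.* For the upper bound, let $t=\lceil e^{k\Lambda(\sigma)/N}\rceil-1$. Then $t\ge e^{k\Lambda(\sigma)/N}/2$ and $t^N<e^{k\Lambda(\sigma)}$. Divide $[0,1]$ into $t$ equal intervals, and classify decisions by the intervals containing $b^1(\mathbf d),\dots,b^N(\mathbf d)$. By Lemma 6, some class has loss below $\sigma$. The max rule on that class has cost at most $1/t$.

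For the lower bound, fix $\sigma'\in(\sigma,\sigma_0)$ and put $\varepsilon=(\sigma'-\sigma)/2$. For large $k$, Lemma 7 applied to $\sigma'$ gives a partition whose classes all have loss at least $\sigma+\varepsilon$. Let $t=\lceil e^{k(\Lambda(\sigma')+\varepsilon)/N}\rceil$, and give the classes distinct labels in $\{1,\dots,t\}^N$. Define $b^j(\mathbf d)$ to be the $j$th coordinate of the label of $\mathbf d$, divided by $t$.

Let $\pi$ be deterministic with $L(\pi)\le\sigma$. Let $F$ be the event that $\pi(\mathbf p)$ maximizes every $b^j$ over the range of $\pi$. If $\Pr(F)>0$, all decisions taken on $F$ lie in one class $A$. Replacing the decision by a fixed member of $A$ outside $F$ shows that
$$\sigma+\varepsilon\le L(A)\le\sigma+1-\Pr(F).$$
So $1-\Pr(F)\ge\varepsilon$, which also holds if $\Pr(F)=0$. Outside $F$, some expert falls short of her maximum by at least $1/t$. Hence $\Gamma(\pi)\ge\varepsilon/(Nt)$, and
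$$\limsup_{k\to\infty}-\frac1k\ln c_k(\sigma,N)\le\frac{\Lambda(\sigma')+\varepsilon}N.$$
Let $\sigma'\downarrow\sigma$ and use the continuity of $\Lambda$. ∎

The exponent has a closed form in our examples. With $h$ the binary entropy, let
$$g(z)=\ln2-h(\tfrac12+z)=\sum_{i\ge1}\frac{(2z)^{2i}}{2i(2i-1)}.$$

**Proposition 8.** *In the informed example, $\Lambda(\sigma)=g(\sigma)$ for $0<\sigma<1/2$. In the uniform example, $\Lambda(\sigma)=g(\sqrt\sigma)\ge2\sigma$ for $0<\sigma<1/4$.*

*Proof.* Identify $q$ with the probability of choice 1. An optimal coupling makes that choice at the highest beliefs. This gives $T(q)=|q-\frac12|$ in the first example and $T(q)=(q-\frac12)^2$ in the second. Put $z=\sigma$ or $z=\sqrt\sigma$ accordingly.

For $Q=\frac12$ we have $I(Z;W)=\mathbb E\,g(|q_W-\frac12|)$. Since $g$ is convex and increasing both in its argument and in the square of its argument, $R_{1/2}(\sigma)\ge g(z)$.

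Conversely, consider any $Q$. If $|Q-\frac12|\ge z$, a constant $W$ is feasible. Otherwise, split $Q$ into the posteriors $\frac12\pm z$. This is feasible and has $I=h(Q)-h(\frac12+z)\le g(z)$. ∎

Consider the uniform example with a thousand projects and one expert. By accepting five more wrong guesses on average, the firm can bring compensation below $10^{-4}$ for any outcome-independent stake.

In these examples, relaxing to weak participation does not make a pruned max rule cheaper.

**Proposition 9.** *In either example, let $\pi$ be the max rule on $A\subseteq D^k$, and let one expert have an outcome-independent stake. Every proper rule satisfying weak participation pays at least $\Gamma(\pi)$ in expectation.*

*Proof.* The mean belief $\bar{\mathbf p}$ is uniform on $X^k$, and all decisions tie there. Let $\mathbf d\in A$, and let $\mathbf e$ be the belief that is certain of $\mathbf x=\mathbf d$. For $0<\eta\le1$, the decision $\mathbf d$ is uniquely optimal at $(1-\eta)\bar{\mathbf p}+\eta\mathbf e$. Weak participation and convexity give $b(\mathbf d)\le(1-\eta)G(\bar{\mathbf p})+\eta G(\mathbf e)$. Letting $\eta\downarrow0$ and applying Jensen's inequality, we get $\mathbb E\,G(\mathbf p)\ge G(\bar{\mathbf p})\ge\max_Ab$. Subtract the expected inherent utility. ∎

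### 3.3 Outcome-dependent Stakes

The upper bound extends to any stakes of low rank, with payments that are small for every outcome.

**Corollary 10.** *Suppose the stakes have rank at most $r\ge1$, and let $0<c\le1$. There is a set $A\subseteq D^k$ with*
$$L(A)\le\sqrt{\frac{r\ln(1+4/c)}{2k}}$$
*whose max rule admits proper compensation rules that satisfy strong participation and always pay between $0$ and $c$.*

*Proof.* Let the distance between two decisions be $\max_{j,\mathbf x}|b^j(\mathbf d,\mathbf x)-b^j(\mathbf d',\mathbf x)|$. By Eq. 1, this represents the decisions as a set of diameter at most 1 in a normed space of dimension at most $r$. Take a maximal subset whose pairwise distances exceed $c/2$. Comparing volumes of balls of radii $c/4$ and $1+c/4$ shows that it has at most $(1+4/c)^r$ points. Assigning each decision to a nearest such point gives classes of diameter at most $c$.

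Let $\sigma$ be the stated bound. If $\sigma\ge\sigma_0$, take a single decision with loss $\sigma_0$. Otherwise, by Eq. 3, Lemma 6 applies to every $\sigma'\in(\sigma,\sigma_0)$, so some class $A$ has $L(A)\le\sigma$. Pay expert $j$
$$\max_{\mathbf d\in A}b^j(\mathbf d,\mathbf x)-b^j(\pi(\hat{\mathbf p}),\mathbf x)\in[0,c].$$
Her net score is then independent of the report, and is at least her utility for any decision in $A$. ∎

Adding an arbitrarily small nonnegative strictly proper score makes truthful reporting strictly optimal.

## 4 Stochastic Policies

By Thm. 5, a deterministic policy cannot in general avoid compensation. We now show that a stochastic policy can, and determine the order of the loss this entails.

### 4.1 Eliminating Compensation

Write $\beta=(\beta_1,\dots,\beta_r)$. For $\tau\in\mathbb R^r$, let $Y_\tau$ be the polytope of lotteries under which $\beta$ has mean $\tau$. Given $\mathbf x$, a stake of the form (1) has the same expected value at every point of $Y_\tau$. The difficulty is to choose a single $\tau$, before seeing the forecast, so that $Y_\tau$ usually contains a good lottery.

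**Theorem 11.** *For any base problem and any features $\beta:D^k\to\mathbb R^r$ with $r\ge1$, there is a $\tau$ such that $Y_\tau$ is nonempty and*
$$L(Y_\tau)\le\sqrt{\frac{2r\ln2}k}.$$
*In the uniform example, one can achieve $L(Y_\tau)\le2r\ln2/k$.*

*Under the max rule on $Y_\tau$, every stake of the form (1) has cost zero, and every (strictly) proper scoring rule is a (strictly) proper compensation rule.*

DM needs to know only the features. The coefficients $\varphi_l$ may be private, and the stakes need not lie in $[0,1]$. Since the max rule can use vertices of $Y_\tau$, it never has to mix more than $r+1$ decisions.

We choose $\tau$ using the Yao–Yao theorem [22], in the form proved by Lehec [14, Thm. 3 and Prop. 4]:

> If a probability measure on $\mathbb R^r$ vanishes on hyperplanes, there are a point $\tau$ and $2^r$ closed convex cones with apex $\tau$, each of measure $2^{-r}$, such that every closed halfspace containing $\tau$ contains one of the cones.

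**Lemma 12.** *For any distribution $P$ on $D^k$, there are $\tau\in\mathbb R^r$ and sets $A_1,\dots,A_{2^r}\subseteq D^k$, possibly overlapping, such that $P(A_j)\ge2^{-r}$ for all $j$ and*
$$\tau\in\operatorname{conv}\{\beta(\mathbf d^1),\dots,\beta(\mathbf d^{2^r})\}\quad\text{whenever }\mathbf d^j\in A_j\text{ for all }j.$$

*Proof.* Draw $\mathbf d\sim P$, and add to $\beta(\mathbf d)$ an independent uniform point of the ball of radius $\varepsilon$. Apply the Yao–Yao theorem to the resulting law, and call the apex $\tau_\varepsilon$. Let $A_j^\varepsilon$ consist of the decisions whose feature vectors are within $\varepsilon$ of the $j$th cone. Then $P(A_j^\varepsilon)\ge2^{-r}$.

Given $\mathbf d^j\in A_j^\varepsilon$ for each $j$, pick $z_j$ in the $j$th cone within $\varepsilon$ of $\beta(\mathbf d^j)$. Every closed halfspace containing $\tau_\varepsilon$ contains some $z_j$. By separation, $\tau_\varepsilon$ lies in the convex hull of the $z_j$, and hence within $\varepsilon$ of the convex hull of the $\beta(\mathbf d^j)$.

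In particular, $\tau_\varepsilon$ stays bounded as $\varepsilon\to0$. Since $D^k$ is finite, there is a sequence $\varepsilon\to0$ along which the sets $A_j^\varepsilon$ are constant and $\tau_\varepsilon$ converges. The limit has the required property. ∎

It now suffices to find a good decision in each of the $2^r$ sets simultaneously. The following bound does this. Its general case follows from an inequality of Talagrand [20], and its proof is Maurey's tensorization argument [17].

**Lemma 13.** *Let $P=(Q^*)^k$, $s>0$ and $\gamma=s^2/4$. For every $A\subseteq D^k$ with $P(A)>0$,*
$$\mathbb E\,e^{sk\rho(A,\mathbf p)}\le e^{k\gamma}/P(A).$$
*In the uniform example, this also holds with $s=1$ and $\gamma=0$.*

*Proof.* We first show that every $f:D\to\mathbb R$ satisfies
$$\mathbb E_\mu\exp\Big(\min_d\,[f(d)+s\rho(d,p)]\Big)\cdot\mathbb E_{Q^*}e^{-f}\le e^\gamma.\tag{5}$$
In the general case, let $\psi(d)=\min\{f(d),\,s+\min f\}$. The minimum in Eq. 5 is at most $\psi(d^*(p))$, and $\psi\le f$. So the left side is at most $\mathbb E_{Q^*}e^{\psi}\cdot\mathbb E_{Q^*}e^{-\psi}$. The values of $\psi$ lie in an interval of length $s$, so Hoeffding's lemma bounds this product by $e^{s^2/4}$.

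In the uniform example with $s=1$, symmetry and translation let us assume $f(0)=0$ and $f(1)=a\ge0$. The minimum is $0$ for $p<\frac12$, and $\min\{a,2p-1\}$ otherwise. For $a\le1$, the left side of Eq. 5 is therefore $(2-a)(e^a+1)/4$. This equals 1 at $a=0$ and has derivative $((1-a)e^a-1)/4\le0$. Raising $a$ beyond 1 leaves the first factor unchanged and decreases the second.

Next we show by induction on $k$ that every $f:D^k\to\mathbb R$ satisfies
$$\mathbb E\exp\Big(\min_{\mathbf d}\Big[f(\mathbf d)+s\sum_i\rho(d_i,p_i)\Big]\Big)\le\frac{e^{k\gamma}}{\mathbb E_Pe^{-f}}.\tag{6}$$
The case $k=1$ is Eq. 5. For the inductive step, let $\tilde f(d)=-\ln\mathbb E_{(Q^*)^{k-1}}e^{-f(\cdot,d)}$. Fix $p_k$, and restrict the minimum to decisions with $d_k=d$. By induction, the expectation over $p_1,\dots,p_{k-1}$ is at most $\exp((k-1)\gamma+\tilde f(d)+s\rho(d,p_k))$. Minimize over $d$, average over $p_k$, and apply Eq. 5 to $\tilde f$. This gives Eq. 6.

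Finally, take $f=0$ on $A$ and $f=sk$ elsewhere. The minimum in Eq. 6 is then $sk\rho(A,\mathbf p)$, and $\mathbb E_Pe^{-f}\ge P(A)$. ∎

*Proof of Thm. 11.* Apply Lemma 12 with $P=(Q^*)^k$. Given $\mathbf p$, take DM's best decision in each $A_j$. Some lottery over these decisions lies in $Y_\tau$, so $\rho(Y_\tau,\mathbf p)\le\max_j\rho(A_j,\mathbf p)$. By Jensen's inequality and Lemma 13,
$$e^{skL(Y_\tau)}\le\sum_{j=1}^{2^r}\mathbb E\,e^{sk\rho(A_j,\mathbf p)}\le4^re^{k\gamma}.$$
Thus $L(Y_\tau)\le2r\ln2/(sk)+\gamma/s$. Take $s=\sqrt{8r\ln2/k}$ in general, and $(s,\gamma)=(1,0)$ in the uniform example.

Given $\mathbf x$, the expert's expected inherent utility is $\varphi_0(\mathbf x)+\sum_l\tau_l\varphi_l(\mathbf x)$, whatever is reported. The remaining claims follow. ∎

### 4.2 Lower Bounds

Exact indifference is a strong requirement, and one might hope to lose much less by paying moderate compensation. The informed example shows that this is impossible in general.

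Fix $1\le r\le k$, and let $\ell$ be the largest odd integer at most $k/r$. Then $\ell\ge k/(3r)$. Choose $r$ disjoint blocks of $\ell$ items, and let $m_j(\cdot)\in\{0,1\}$ be the majority bit in block $j$. For a given policy, let $\theta_j$ be the probability under truthful reporting that its decision has $m_j(\mathbf d)\ne m_j(\mathbf x)$. Let $\theta$ be the average of the $\theta_j$.

**Lemma 14.** *In the informed example, every policy has $L(\pi)\ge\frac{\theta^2}7\sqrt{r/k}$.*

*Proof.* Let $V_j\ge1$ be the least number of entries of $\mathbf x$ that must change to reverse $m_j(\mathbf x)$. Each value of a $\mathrm{Binomial}(\ell,\frac12)$ variable has probability at most $1/\sqrt\ell$, and each value of $V_j$ arises from two such values. So $\Pr(V_j\le z)\le2z/\sqrt\ell$ for $z\ge0$.

On the event $F_j$ that the majorities disagree, DM makes at least $V_j$ wrong guesses in block $j$. The expected number of wrong guesses in that block is therefore at least
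$$\int_0^\infty\Pr(F_j\cap\{V_j>z\})\,dz\ \ge\int_0^\infty\Big(\theta_j-\frac{2z}{\sqrt\ell}\Big)^+dz=\frac{\theta_j^2\sqrt\ell}4.$$
Summing over blocks and using convexity gives $kL(\pi)\ge r\theta^2\sqrt\ell/4$. The claim follows from $\ell\ge k/(3r)$ and $4\sqrt3<7$. ∎

**Theorem 15.** *Consider the informed example. Let $1\le r\le k$ and $0\le c<1/2$.*

*(a) There is a single stake of rank at most $r$ with the following property. If a policy, deterministic or not, admits a proper rule that satisfies weak participation and pays at most $c$ in expectation, then*
$$L(\pi)\ge\frac{(1/2-c)^2}7\sqrt{\frac rk}.\tag{7}$$

*(b) There are $N=r$ outcome-independent stakes for which every policy with $\Gamma(\pi)\le c$ satisfies Eq. 7.*

*(c) For positive integers $N,a$ with $Na\le k$, there are $N$ outcome-independent stakes for which every deterministic policy with $\Gamma(\pi)\le2^{-a-2}$ has $L(\pi)\ge\frac1{112}\sqrt{Na/k}$.*

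*Proof.* In each case we bound $\theta$ from below and apply Lemma 14.

(a) Let $b(\mathbf d,\mathbf x)$ be the fraction of blocks on which the majorities disagree:
$$b(\mathbf d,\mathbf x)=\frac1r\sum_j\big[m_j(\mathbf x)+m_j(\mathbf d)(1-2m_j(\mathbf x))\big].$$
This has rank at most $r$. At the uniform belief $\bar{\mathbf p}$, every decision has inherent utility $1/2$, so weak participation gives $G(\bar{\mathbf p})\ge1/2$. Under the prior, the expected inherent utility is $\theta$. By convexity,
$$c+\theta\ge\mathbb E\,G(\mathbf p)\ge G(\bar{\mathbf p})\ge1/2.$$

(b) Let $b^j=m_j(\mathbf d)$. Let $y_j(\mathbf x)$ be the probability that the decision has $m_j(\mathbf d)=1$, and let $c_j$ be expert $j$'s expected shortfall, so that $\Gamma$ is the average of the $c_j$. Then $c_j\ge\max_{\mathbf x}y_j(\mathbf x)-\mathbb E\,y_j$. Since $m_j(\mathbf x)$ is a fair bit,
$$\theta_j=\tfrac12-\big(\mathbb E[y_j\mid m_j(\mathbf x)=1]-\mathbb E\,y_j\big)\ge\tfrac12-c_j.$$
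Averaging gives $\theta\ge1/2-c$.

(c) Use $r=Na$ blocks, and let $b^j=\sum_{i=1}^a2^{-i}m_{(j-1)a+i}(\mathbf d)$. Distinct values of $b^j$ differ by at least $2^{-a}$. So, with $c_j$ again her expected shortfall, expert $j$ obtains her maximum over the range of $\pi$ with probability at least $1-2^ac_j$. On that event, the decision's majorities in her $a$ blocks equal fixed bits. A fixed bit disagrees with the corresponding majority of $\mathbf x$ with probability $1/2$. Each of her blocks therefore has disagreement probability at least $1/2-2^ac_j$. Averaging gives $\theta\ge1/2-2^a\Gamma(\pi)\ge1/4$. ∎

Parts (a) and (b) match the general bound of Thm. 11 up to a constant factor. Part (c) matches Cor. 10, including its logarithm.

The order $r/k$ in the uniform example is also optimal for $r\le k$. Give $r$ experts the stakes $b^j=d_j$. Zero cost forces the probability that $d_j=1$ to be the same for almost every forecast. Each of these $r$ items then has expected regret $1/4$, so the loss is at least $r/(4k)$.

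## 5 Market Scoring Rules

Boutilier [3, Sec. 5] suggests that a market scoring rule [9] with self-interested traders needs a subsidy that is linear in their number. His discussion keeps DM's policy fixed and measures participation against the incumbent decision. If DM can choose its policy, the subsidy needed for strong participation depends on the loss it accepts.

**Corollary 16.** *Suppose $N$ traders have known outcome-independent stakes in $[0,1]$, and DM applies its policy to a closing forecast that equals the belief $\mathbf p$ of Sec. 3.1.*

*(a) Some stochastic policy with loss at most $\sqrt{2N\ln2/k}$ makes every trader's expected inherent utility independent of all trades. A market scoring rule then gives the same incentives as it gives disinterested traders, with no additional subsidy.*

*(b) In the informed example with $N\le k$, there are stakes with the following property. Suppose the policy has loss below $\frac1{112}\sqrt{N/k}$, and each trader's expected net utility is at least her utility for every lottery in its range. Then DM's expected total payment exceeds $N/4$.*

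*Proof.* For (a), apply Thm. 11 with the $N$ stakes as features. For (b), use the stakes of Thm. 15(b). A trader's expected payment is her expected net utility minus her expected inherent utility, so the total is at least $N\Gamma(\pi)$. Eq. 7 with $c=1/4$ rules out $\Gamma(\pi)\le1/4$. ∎

The indifference in (a) holds for every profile of trades, so it covers forward-looking and colluding traders. It leaves in place any strategic behavior that the market would have with disinterested traders.

## 6 Concluding Remarks

With many independent forecasts, pruning greatly reduces the cost of a known, low-rank conflict of interest. For outcome-independent stakes and deterministic policies, we found the exact exponential rate at which the cost of strong participation falls. With lotteries the cost is zero, and $\sqrt{r/k}$ is the optimal worst-case order of the loss.

Three questions remain. First, we have not determined the exact exponent for outcome-dependent stakes of rank $r$, where Cor. 10 gives only an upper bound on compensation. Second, the constants in Thms. 11 and 15 differ. Third, our constructions are not efficient algorithms, since they search exponentially many decisions. Algorithmic concentration of measure [7] may help when DM can query the stake. It would be especially useful to find a suitable $\tau$, and good lotteries in $Y_\tau$, in time polynomial in $k$ and $r$.
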